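# Properly Learning Nondeterministic Automata from Membership and Equivalence Queries Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic finite automata can be learned in polynomial time from Membership and Equivalence queries. On a language given by a nondeterministic automaton with $s$ states, the same algorithm may take time exponential in $s$. We prove unconditionally that this is optimal, up to the constant in the exponent, for learners whose hypotheses are one-way finite automata, regular expressions, or context-free grammars. Such a learner must ask $2^{\Omega(s)}$ queries, or some query of size $2^{\Omega(s)}$, while receiving only counterexamples of length polynomial in $s$. The learner may be randomized and computationally unbounded. For strings of one given length and automata as hypotheses, we also determine which of Angluin's query types can be added to Equivalence to obtain polynomial query complexity: Superset queries are necessary and sufficient.

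## 1 Introduction

The best-known positive result on learning via queries concerns deterministic finite automata (dfa).

**Theorem 1** [1] *A regular language can be learned from Membership and Equivalence queries, with dfa as hypotheses, in time polynomial in the size of its minimal dfa and the length of the longest counterexample.*

Nondeterministic automata (nfa) can be exponentially more succinct, so one would like to have the same theorem with "nfa" in place of "dfa". Algorithms that output nfa have been designed, notably NL\* [7], but their guarantees are still stated in terms of the minimal dfa.

There are two kinds of negative evidence. Angluin [3] used approximate fingerprints to rule out learning nfa from Equivalence queries alone. Her argument applies to dfa as well, so it cannot survive the addition of Membership queries. Angluin and Kharitonov [4] did allow Membership queries, but they needed cryptographic assumptions. The recent hardness results for regular expressions [5] are also conditional. (It is known unconditionally that nfa lack small characteristic samples [13]. That proof uses exponentially long strings, which are no obstacle to a learner whose time may depend on the length of the counterexamples.)

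Gavaldà [10] showed that the distinction between these two kinds of evidence is essential. If P = NP, every honest class without approximate fingerprints is learnable from Equivalence queries, and so are boolean circuits. He asked where hardness due to lack of information ends and hardness due to computation begins, in particular in the presence of further types of queries. For Membership and Equivalence queries there is an abstract criterion, the existence of polynomial certificates [11, 12]. To our knowledge, it has not been decided whether nfa satisfy it.

Our main result is that they do not, and that the lack of information is as severe as Theorem 1 permits. The query types are recalled in Section 2.

**Theorem 2** *There is a constant $\varepsilon>0$ such that the following holds for all large $s$. Consider any randomized learner that asks Membership, Equivalence, Subset, and Exhaustiveness queries, using as hypotheses nfa, regular expressions, or context-free grammars of size at most $2^{\varepsilon s}$. There are a target nfa over $\{0,1\}$ with at most $s$ states and a teacher for it such that, with probability at least $1-2^{-\varepsilon s}$, the learner does not identify the target within $2^{\varepsilon s}$ queries, and all counterexamples to these queries have length $O(s^5)$.*

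The only nondeterminism in our targets is the choice of an initial state. Theorems 1 and 2 together give the complexity of the problem.

**Corollary 3** *With Membership and Equivalence queries, and hypotheses of the three kinds above, nfa with $s$ states can be learned in time $2^{O(s)}m^{O(1)}$ and cannot be learned in time $2^{o(s)}m^{O(1)}$. Here $m$ is the length of the longest counterexample.*

Thus no such learner improves on determinization by more than a constant factor in the exponent, whatever oracle it uses. Some restriction on the hypotheses is needed for an unconditional result. Indeed, on strings of a given length, nfa are learnable with circuits as hypotheses if P = NP [10].

The construction also applies to regular expressions and to residual automata. The latter are the nfa in which the language of each state is a left quotient of the accepted language, and they are the automata that NL\* is designed to learn.

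**Theorem 4** *Consider Membership and Equivalence queries, with hypotheses of the same three kinds.*

*i) Theorem 2 holds for targets that are residual automata with at most $s$ states.*

*ii) It holds for targets that are regular expressions of size at most $s$, with $\varepsilon s$ replaced by $s^{\gamma}$ for some constant $\gamma>0$.*

Last, we locate the frontier for nfa among the six query types of [2].

**Theorem 5** *Restrict all languages to $\{0,1\}^m$, with $m$ given to the learner. Take any set of the six query types that includes Equivalence. Then nfa with $s$ states can be identified with $(s+m)^{O(1)}$ queries of these types, using nfa of size $(s+m)^{O(1)}$ as hypotheses, if and only if the set includes Superset.*

The positive half is a halving argument, similar in spirit to the strategy of Balcázar, Castro, and Guijarro [6] for DNF formulas with Subset and Superset queries.

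Section 2 fixes the model. Section 3 isolates a form of approximate fingerprints that resists Membership queries. Theorem 2 and Corollary 3 are proved in Section 4, and Theorems 4 and 5 in Section 5.

## 2 Preliminaries

**Languages.** Let $\Sigma=\{0,1\}$. For a string $w$ and a set of positions $I$, $w_I$ is the string found at those positions. Logarithms are in base 2.

**Representations.** An nfa may have several initial states. Its size is the number of its states and transitions. The size of a regular expression, built with union, concatenation, and star, is its length. The size of a grammar is the total length of its rules. We use the same letter for a representation and its language.

Any of these representations of size $S$ can be converted to a grammar in Chomsky normal form with $O(S)$ nonterminals that generates the same nonempty strings.

**Learning.** Let $c$ be the target language. A Membership query asks whether a string is in $c$. Each of the other five queries presents a hypothesis $h$. The teacher answers YES if the set shown below is empty, and otherwise returns an element of it, called a counterexample.

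| Query | Set |
|---|---|
| Equivalence | $h\,\triangle\,c$ |
| Subset | $h\setminus c$ |
| Superset | $c\setminus h$ |
| Disjointness | $h\cap c$ |
| Exhaustiveness | $\Sigma^\star\setminus(h\cup c)$ |

We count the learner's output as one more Equivalence query. So the learner *identifies* the target when an Equivalence query is answered YES. A randomized learner is required to do so with probability at least $2/3$. As usual, a time bound must hold at every moment of the run, in terms of the longest counterexample received so far. In Theorem 5, all languages and all sets in the table are intersected with $\Sigma^m$.

**Tools.** We use two published results. The first combines the existence of bipartite Ramanujan multigraphs of every size and degree [15] with the expander mixing lemma [14]. We take degree $d=256$, so that $2\sqrt{d-1}<d/8$, and split the graph into perfect matchings.

**Fact 6** *For every large $n$ there are permutations $\pi_1,\dots,\pi_d$ of $\mathbb Z_n$ such that, for all $S,T\subseteq\mathbb Z_n$,*

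$$|\{(v,l): v\in S,\ \pi_l(v)\in T\}|\ \le\ \frac{d\,|S|\,|T|}{n}+\frac d8\sqrt{|S|\,|T|}.$$

The second is Rado's theorem on independent transversals, in its defect form [17, Section 11.2].

**Fact 7** *Let $(X_v)_{v\in U}$ be a finite family of finite sets of vectors, and let $\rho(U')$ be the rank of $\bigcup_{v\in U'}X_v$. The largest number of linearly independent vectors that can be chosen, at most one for each $v$ and from $X_v$, is*

$$\min_{U'\subseteq U}\bigl(\rho(U')+|U\setminus U'|\bigr).$$

## 3 Approximate Fingerprints and Membership Queries

Approximate fingerprints allow a teacher to answer every Equivalence query while excluding very few targets. To answer Membership queries in the same way, the targets must be nearly unanimous on *every* string. The following definition is a one-sided, probabilistic form of the absence of certificates [11, 12].

**Definition 8** Let $\mathcal H$ be a set of hypotheses and $c$ a random language. Two disjoint sets of strings $Y,Z$ are *sealed $\alpha$-fingerprints* for $c$ against $\mathcal H$ if:

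*F1:* $c$ always contains every string outside $Z$.

*F2:* $\Pr[w\in c]\le\alpha$ for every $w\in Z$.

*F3:* Every $h\in\mathcal H$ that contains $Y$ also contains a string of $Z$.

**Lemma 9** *Suppose that F1–F3 hold. Consider a randomized learner that asks Membership, Equivalence, Subset, and Exhaustiveness queries with hypotheses in $\mathcal H$. For every $q$ there are a value of $c$ and a teacher for it such that, with probability at least $1-q\alpha$, the first $q$ queries do not identify $c$ and all their counterexamples lie in $Y\cup Z$.*

*Proof.* Fix a *default answer* to each query, independent of $c$, as follows.

- Membership of $w$: answer that $w\in c$ if and only if $w\notin Z$.
- Equivalence: return a string of $Y\setminus h$ if there is one. Otherwise return a string of $h\cap Z$, which exists by *F3*.
- Subset: return a string of $h\cap Z$, or YES if there is none.
- Exhaustiveness: return a string of $Z\setminus h$, or YES if there is none.

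By *F1*, a default answer can be incorrect only if it concerns a particular string of $Z$ and that string belongs to $c$. By *F2*, this has probability at most $\alpha$.

Let the teacher for $c$ give the default answer whenever it is correct. Fix the learner's coins, and consider the first $q$ queries it asks when it receives default answers. With probability at least $1-q\alpha$ over $c$, all these answers are correct, so this is also the actual run. Averaging over the coins gives a suitable value of $c$. ∎

## 4 The Lower Bound

In this section we construct sealed fingerprints for automata with $O(n)$ states. Throughout, $n$ is a large multiple of 8, and

$$k=n/8,\qquad N=3n,\qquad M=8kN=3n^2.$$

**Proposition 10** *There are a length $L=O(n^5)$, sets $Y,Z\subseteq\Sigma^L$, and a random language $c$, always accepted by an nfa with $O(n)$ states, such that $Y,Z$ are sealed $2^{-n/40}$-fingerprints for $c$ against all nfa, regular expressions, and context-free grammars of size at most $2^{n/21}$.*

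The plan is as follows. A string describes $k$ subsets of $\mathbb Z_n$, one in each of $k$ blocks. As in Angluin's construction for dfa [3], the target performs one secret test in each block: it checks that a secret element is absent from the set. By itself, this could be learned with Membership queries, one block at a time.

We prevent this by a local rule that forces the sets to be either all empty or all large. The target accepts every string that breaks the rule. The main work is to show that a small grammar cannot separate the two remaining cases.

**The local rule.** Call the elements of $\mathbb Z_n$ *sites*. With the permutations of Fact 6, define

$$\Gamma(T)=\{v:\ \pi_l(v)\in T\text{ for at least } d/2\text{ indices }l\in\{1,\dots,d\}\}.$$

The operator $\Gamma$ is monotone, and

$$|T|\le n/4\quad\Longrightarrow\quad|\Gamma(T)|\le|T|/4. \tag{1}$$

Indeed, for $S=\Gamma(T)$, Fact 6 gives $d|S|/2\le d|S|/4+(d/8)\sqrt{|S||T|}$, which implies (1).

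A sequence of sets of sites $S_1,\dots,S_k$ is *coherent* if $S_i\subseteq\Gamma(S_j)$ whenever $|i-j|=1$. The first part of the next lemma resembles the distance bound for expander codes [18].

**Lemma 11** *i) In a coherent sequence, either all the sets are empty or all have more than $n/4$ elements.*

*ii) Given sets $C_1,\dots,C_k$ of at most $n/8$ sites each, there is a coherent sequence of nonempty sets with $S_i\cap C_i=\emptyset$ for every $i$.*

*Proof.* i) Let $S_i$ be a smallest set in the sequence, and suppose that $|S_i|\le n/4$. For an adjacent index $j$, (1) gives

$$|S_i|\le|S_j|\le|\Gamma(S_i)|\le|S_i|/4.$$

So $S_i$ is empty. Since $\Gamma(\emptyset)=\emptyset$, emptiness spreads to the whole sequence.

ii) Start with all $B_i$ empty, and repeatedly perform the simultaneous update

$$B_i:=C_i\cup\Gamma(B_{i-1})\cup\Gamma(B_{i+1})\qquad(1\le i\le k),$$

keeping $B_0=B_{k+1}=\emptyset$. By monotonicity the sets only grow, so they reach a fixed point. The bound $|B_i|\le n/4$ is preserved, because (1) bounds each new set by $n/8+n/16+n/16$.

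Let $S_i$ be the complement of the final $B_i$. It is nonempty and avoids $C_i$. If $v\in S_i$ and $|i-j|=1$, then $v\notin\Gamma(B_j)$. Hence $\pi_l(v)\in S_j$ for more than $d/2$ indices $l$, and $v\in\Gamma(S_j)$. ∎

**Strings.** We first use the eight letters $0,1,a,b,e,\#_1,\#_2,\#_3$, together with a star $*$ that stands for an unspecified bit. For $0\le u<n$, define

$$\begin{aligned}
\mathit{segment}(u)&=a^u\,b\,a^{n-u}\,e,\\
\mathit{cell}(u)&=\mathit{segment}(u)^{d+1}\ {*}{*}{*},\\
\mathit{row}&=\mathit{cell}(0)\cdots\mathit{cell}(n-1)\ \#_1,\\
\mathit{group}&=\mathit{row}^{\,n}\ \#_2,\\
\mathit{block}&=\mathit{group}^{33n}\ \#_3.
\end{aligned}$$

The *template* is $\mathit{block}^k$. Encode the eight letters by the eight strings of three bits, with $0\mapsto000$ and $1\mapsto001$, and encode a star by $00*$. The template becomes a string over $\{0,1,*\}$ of length $L=O(n^5)$. A *filling* is a binary string obtained from it by replacing each star with a bit.

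Each block has $11M$ rows. Each row of a filling holds a vector in $\mathbb F_2^N$, with three coordinates for each site. Let $z_i(w)\in\mathbb F_2^N$ be the sum of the rows in block $i$ of the filling $w$.

A site is *live* in a vector $z\in\mathbb F_2^N$ if at least two of its three coordinates are 1. Let $S_i(w)$ be the set of sites that are live in $z_i(w)$. We call $w$ coherent if $S_1(w),\dots,S_k(w)$ is coherent. Define

$$\begin{aligned}
Y&=\{\text{fillings }w:\ z_1(w)=\dots=z_k(w)=0\},\\
Z&=\{\text{coherent fillings }w:\ \text{some }S_i(w)\text{ is nonempty}\}.
\end{aligned}$$

These sets are disjoint.

**Targets.** Choose a sequence of $k$ distinct sites $v_1,\dots,v_k$ uniformly at random. The target $c$ consists of

*T1:* all strings that are not fillings;

*T2:* all fillings that are not coherent;

*T3:* all fillings $w$ such that $v_i\notin S_i(w)$ for every $i$.

A coherent filling outside $Z$ has all its sets empty, so it falls under *T3*. This proves *F1*.

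A string $w\in Z$ can enter $c$ only through *T3*. By Lemma 11(i), fewer than $3n/4$ sites lie outside each $S_i(w)$. Given the preceding choices, $v_i$ is uniform among at least $7n/8$ sites. Therefore

$$\Pr[w\in c]\le(6/7)^{n/8}\le2^{-n/40},$$

which is *F2*.

**Number of states.** We describe an automaton over the eight letters. Reading their binary codes multiplies the number of states by a constant. Three more states accept the strings whose length is not a multiple of 3.

A string is a filling exactly when it meets the following conditions.

- It is correctly divided into blocks, groups, rows, and cells, where a cell consists of $d+1$ segments from $a^\star b a^\star e$ followed by three bits.
- Each segment has $n$ letters $a$, each row has $n$ cells, each group has $n$ rows, each block has $33n$ groups, and there are $k$ blocks.
- Every row begins with $b$. Between consecutive letters $b$ of a row there are $n$ letters $a$ if both are in the same cell, and $n+1$ otherwise.

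The last condition forces the cells of a row to have addresses $u=0,1,\dots,n-1$. Taking each count separately, we have a constant number of conditions, each checked by a dfa with $O(n)$ states. The union of their complements accepts *T1*. The remaining components need to behave correctly only on fillings.

For *T2* we use a register with values in $\mathbb Z_n$ and a finite control whose size is independent of $n$. The initial state puts an arbitrary site $v$ in the register. Let $\pi_0$ be the identity, and number the segments of each cell $0,\dots,d$.

On entering segment $l$, the automaton applies $\pi_l$ to the register. It then subtracts 1 modulo $n$ for each letter $a$. If the cell has address $u$, the register is zero at the letter $b$ exactly when $\pi_l(v)=u$, and the control records this. At the letter $e$ the register again holds $\pi_l(v)$, so applying $\pi_l^{-1}$ restores $v$.

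When the three bits of a cell arrive, the control therefore knows for which $l$ they belong to site $\pi_l(v)$. It maintains the $3(d+1)$ corresponding parities. At the end of block $i$ it knows whether $v\in S_i(w)$ and whether $v\in\Gamma(S_i(w))$. Comparing these two bits with those of the previous block, it detects every violation of coherence at $v$. This component has $O(n)$ states.

For *T3*, the same mechanism starts with $v_1$ in the register. At the end of each block it rejects if the site in the register is live. Otherwise it applies a fixed map that sends $v_i$ to $v_{i+1}$ for all $i<k$. Such a map exists because the sites are distinct, so no block counter is needed. This component also has $O(n)$ states, and $c$ is the union of the three.

**From grammars to subspaces.** It remains to prove *F3*. We first show that a small grammar can enforce only a few linear conditions on each block. The proof exchanges parts of parse trees, as in the interchange lemma [16], but it must do so in all blocks simultaneously.

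**Lemma 12** *Let $G$ be a grammar in Chomsky normal form, with $Q$ nonterminals, that generates every string in $Y$. Let $r\le N$ be an integer with $2^r>Q^2(L+1)^5$. There are subspaces $V_1,\dots,V_k\subseteq\mathbb F_2^N$ of codimension $r$ such that, for all $z_1\in V_1,\dots,z_k\in V_k$, $G$ generates a filling $w'$ with $z_i(w')=z_i$ for every $i$.*

*Proof.* A *window* is a set of $N$ consecutive stars within one block. It has exactly one star for each coordinate of $\mathbb F_2^N$, so we regard its contents as a vector. Adding $\delta$ to the contents of a window in block $i$ adds $\delta$ to $z_i$.

*Step 1: choosing a string.* A *frame* consists of

- two nonterminals $A,B$;
- two disjoint, possibly empty, intervals of positions $I,J$, with $I$ to the left of $J$;
- a window $W\subseteq I\cup J$ whose block has another window disjoint from $I\cup J$.

There are at most $Q^2(L+1)^5$ frames. Given a frame and a filling $w$, call $x\in\mathbb F_2^N$ an *option* if the string $w'$ obtained by writing $x$ in $W$ satisfies

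$$A\Rightarrow^\star w'_I\,B\,w'_J.$$

The set of options depends only on the symbols of $w$ in $(I\cup J)\setminus W$.

Take $w$ uniformly from $Y$. Its blocks are independent. The block containing $W$ can be generated by choosing all bits outside the other window independently, and then filling that window so as to make the sum zero. Hence $w_W$ is uniform and independent of the set of options. The probability that $w_W$ is an option and there are at most $2^{N-r}$ options is thus at most $2^{-r}$.

By the union bound we can fix $w\in Y$ such that

$$\text{every frame with }A\Rightarrow^\star w_I\,B\,w_J\text{ has more than }2^{N-r}\text{ options.} \tag{2}$$

*Step 2: many pieces for one block.* Fix a parse tree of $w$. Omit the terminals, so that it is a binary tree labelled by nonterminals, with one leaf for each position of $w$.

A *piece* is the set of nodes in the subtree of some node $x$ but outside the subtree of some proper descendant $y$ of $x$. A piece is connected, and at most two edges of the tree leave it. Its leaves form two intervals $I,J$, one on each side of the subtree of $y$. If $A$ and $B$ label $x$ and $y$, the piece is a derivation $A\Rightarrow^\star w_IBw_J$.

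We claim that for each block there are $2kN$ pairwise disjoint pieces, each containing a window of that block.

The block has $11MN$ stars. Mark $M+1$ of them, leaving exactly $10N$ stars between consecutive marks, and call these $10MN$ intermediate stars *inner*. The marked leaves and their pairwise lowest common ancestors form a set of $2M+1$ *key nodes*.

Delete the key nodes. Each remaining component consists of a path that ends immediately above a key node, together with the subtrees, free of marks, that hang from this path. So the components are pieces, and there are at most $2M+1$ of them. Their leaves form at most $4M+2$ intervals, which cover all inner stars.

No interval contains a mark, so each contains at most $10N$ inner stars. The intervals with fewer than $N$ inner stars cover at most $(4M+2)N\le5MN$ of them. Hence at least $M/2$ intervals have $N$ or more inner stars, and each of these contains a window. They belong to at least $M/4=2kN$ pieces, which proves the claim. Call these pieces the *candidates* of the block.

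*Step 3: disjoint pieces for all blocks.* Candidates of different blocks may overlap. We select $N$ candidates for each block so that all $kN$ selected pieces are disjoint.

Call a block *unfinished* if fewer than $N$ pieces have been selected for it. Among the surviving candidates of unfinished blocks, select one, $P$, with the fewest nodes. Discard all candidates that meet $P$, and repeat.

Consider a surviving candidate $P'$ of an unfinished block that meets $P$. By minimality, either $P'=P$ or $P'$ has a node outside $P$. In the second case $P'$, being connected, contains both ends of one of the edges leaving $P$. The candidates of a block are pairwise disjoint, so each unfinished block loses at most two candidates per selection. Since it starts with at least $2kN$, it cannot run out before all $kN$ selections have been made.

*Step 4: independent changes.* Each piece selected for block $i$, with a window $W$ of that block contained in it, defines a frame. The other window required by the definition is supplied by any other candidate of block $i$. By (2), more than $2^{N-r}$ vectors $\delta$ can be added to the contents of $W$ by replacing this piece with another derivation between the same two nonterminals.

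Go through $N-r$ of the pieces selected for block $i$. For each, choose such a vector $\delta$ outside the span of those already chosen for this block. This is possible because that span has fewer than $2^{N-r}$ elements. Let $V_i$ be the span of the $N-r$ chosen vectors.

Given $z_i\in V_i$ for every $i$, express each $z_i$ as a sum of chosen vectors, and replace the corresponding pieces. The pieces are disjoint, and each replacement preserves the nonterminals at its two boundaries. The result is therefore a parse tree. Its yield is a filling $w'$ with $z_i(w')=z_i(w)+z_i=z_i$ for every $i$. ∎

**From subspaces to live sites.** The next lemma is the reason for giving each site three bits. It combines two ideas from the study of parity queries and proofs: the stifling property of majority [8], and the closure of a linear system [9].

**Lemma 13** *Let $V\subseteq\mathbb F_2^N$ be a subspace of codimension $r$. There is a set $C$ of at most $r$ sites such that every set $S$ of sites disjoint from $C$ is exactly the set of live sites of some $z\in V$.*

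*Proof.* Write $V$ as the kernel of a matrix with $r$ rows. For a set of sites $U$, let $\rho(U)$ be the rank of the columns belonging to $U$. Choose $U$ to minimize $\rho(U)+n-|U|$, and let $C$ be its complement. Comparison with the set of all sites gives $|C|\le r$.

Minimality also gives $\rho(U')+|U\setminus U'|\ge\rho(U)$ for all $U'\subseteq U$. By Fact 7, the columns belonging to $U$ have a basis with at most one column from each site. Call the coordinates of these basis columns *pivots*.

Set all coordinates of sites in $C$ to zero. For $v\in U$, set its non-pivot coordinates to 1 if $v\in S$, and to 0 otherwise. The pivot columns span all columns belonging to $U$, so we can now set the pivots to obtain a vector in $V$. Each site has at least two non-pivot coordinates, and hence is live exactly when it is in $S$. ∎

**Proof of Proposition 10.** Only *F3* is left. Let $h\supseteq Y$ have size at most $2^{n/21}$. For large $n$, its nonempty strings are generated by a grammar in Chomsky normal form with $Q\le2^{n/20}$ nonterminals. Since $L$ is polynomial in $n$, Lemma 12 applies with $r=n/8$.

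Apply Lemma 13 to each $V_i$ to obtain a set $C_i$ of at most $n/8$ sites. Lemma 11(ii) provides a coherent sequence of nonempty sets $S_i$ that avoid the $C_i$. Choose $z_i\in V_i$ whose set of live sites is $S_i$. By Lemma 12, $h$ contains a filling with these vectors, and that filling is in $Z$. ∎

**Proof of Theorem 2.** Let $K$ be a constant such that the targets have at most $Kn$ states. Let $n$ be the largest multiple of 8 not exceeding $s/K$, and put $\varepsilon=1/(160K)$. For large $s$ we have $\varepsilon s\le n/80$, so Proposition 10 covers all permitted hypotheses. Apply Lemma 9 with $q=\lfloor2^{\varepsilon s}\rfloor$. Then

$$q\alpha\le2^{n/80-n/40}\le2^{-\varepsilon s},$$

and the strings in $Y\cup Z$ have length $L=O(s^5)$. ∎

**Proof of Corollary 3.** The upper bound is Theorem 1, since the minimal dfa has at most $2^s$ states.

Suppose that some learner runs in time $2^{o(s)}m^{O(1)}$. Stop it after $2^{\varepsilon s}$ steps, so that Theorem 2 applies. For some target and teacher, with probability tending to 1, it has then neither identified the target nor seen a counterexample of length above $O(s^5)$. In that case its time bound is below $2^{\varepsilon s}$ for large $s$. So it must already have halted without success, a contradiction. ∎

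The constant $\varepsilon$ given by this proof is very small, and we have made no attempt to optimize it.

## 5 Other Representations and Other Queries

We keep the notation of Section 4, with $\alpha=2^{-n/40}$. The first two paragraphs prove Theorem 4, and the last two prove Theorem 5.

**Residual automata.** Number the states of the automaton for $c$ from 1 to $t=O(n)$, and let $c_j$ be the language accepted from state $j$. Choose $\omega\in\Sigma^n$ uniformly and independently of $c$, and take as target

$$0\,c\ \cup\ \bigcup_{j=1}^{t}1\,\omega\,1^j\,0\,c_j.$$

To accept it, add a new start state. On 0 it leads to the old initial states. On 1 it leads to a deterministic chain that reads $\omega1^t$, with an exit on 0 to state $j$ after $\omega1^j$. The new automaton has $O(n)$ states. For each state there is a string that reaches this state and no other, so the automaton is residual.

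Lemma 12 does not depend on the fixed symbols of the template. Hence *F3* holds for $0Y$ and $0Z$. We use these sets for the default answers to Equivalence queries, and to Membership queries beginning with 0. All other Membership queries get a negative default answer. This can be incorrect only if the string begins with $1\omega$, which has probability at most $2^{-n}\le\alpha$. The proofs of Lemma 9 and Theorem 2 now give part (i).

**Regular expressions.** The strings that are not fillings have a regular expression of size $O(L^2)$: either the length is wrong, or some fixed symbol is wrong.

For a fixed site $v$ and adjacent indices $i,j$, consider the fillings with $v\in S_i(w)\setminus\Gamma(S_j(w))$. They are accepted by a layered automaton with $L+1$ layers of constant width, since only a constant number of parities must be stored. The same is true of the fillings in *T3*.

A layered automaton of width $b$ can be converted to an expression by taking a union over the states of the middle layer and recursing on both halves. The resulting size is $O((2b)^{\lceil\log L\rceil})$, which is polynomial in $L$ for constant $b$. Thus $c$ is a union of $O(n^2)$ expressions of size $n^{O(1)}$. Taking $n=s^{\Omega(1)}$ in Proposition 10 and applying Lemma 9 gives part (ii). ∎

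**Without Superset queries.** Now hypotheses are nfa, and we must also answer Disjointness queries. Put $m=2L$ and define

$$Y'=\{ww:w\in Y\},\qquad Z'=\{ww:w\in Z\},\qquad c'=\Sigma^m\setminus\{ww:w\in\Sigma^L\setminus c\}.$$

A string of length $m$ is in $c'$ exactly when its halves differ or its first half is in $c$. So $c'$ has an nfa with $n^{O(1)}$ states. Properties *F1* and *F2* hold within $\Sigma^m$.

Let $h$ have at most $Q=2^{n/130}$ states. The language $\{w:ww\in h\}$ has an nfa with at most $Q^3$ states, which guesses the middle state and simulates both halves in parallel. Its size is $O(Q^6)$, which is at most $2^{n/21}$ for large $n$. Hence *F3* holds for $Y',Z'$, and we can use the default answers of Lemma 9.

For a Disjointness query, return a string of $(h\cap\Sigma^m)\setminus Z'$ if there is one. This is always correct. Otherwise answer YES. In that case $h$ accepts at most $Q$ strings of length $m$. Indeed, if accepting runs on two distinct strings $uu$ and $ww$ shared their middle state, $h$ would accept $uw\notin Z'$. The answer YES is therefore incorrect with probability at most $Q\alpha$.

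As in Lemma 9, a learner asking at most $Q$ queries identifies some target with probability at most $Q^2\alpha$, which tends to 0. The target size and $m$ are polynomial in $n$, so the five query types together do not suffice.

**With Superset queries.** Suppose first that $s$ is known. The learner maintains the set $\mathcal V$ of nfa on states $1,\dots,s$ that agree with all answers so far. Initially $|\mathcal V|=2^{O(s^2)}$. Put $t=m+1$ and $\eta=1/(8t)$.

Call a string of length $m$ *heavy* if more than $3/4$ of the members of $\mathcal V$ accept it, and *light* if less than a fraction $\eta$ do. Call a member *clean* if it accepts no light string. In each round the learner follows the first case that applies.

*Case 1: some string $w$ is neither heavy nor light.* Ask a Superset query with $\Sigma^m\setminus\{w\}$, which has an nfa with $O(m)$ states. The answer tells whether $w$ is in the target, and so eliminates at least a fraction $\eta$ of $\mathcal V$.

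*Case 2: at least half of the members are clean.* Each heavy string is accepted by more than half of the clean members. A union of $t$ random clean members misses some heavy string with probability at most $2^m2^{-t}<1$. So some such union accepts exactly the heavy strings. Ask it as an Equivalence query. Either the target is identified, or the counterexample eliminates at least $3/4$ of $\mathcal V$.

*Case 3: more than half of the members are not clean.* Assign to each of these a light string that it accepts. Let $h$ be the union of $t$ random members of $\mathcal V$. It misses some heavy string with probability at most $2^m4^{-t}\le1/4$. It contains any given light string with probability at most $t\eta=1/8$. By Markov's inequality, the probability that it contains the assigned strings of more than half of the members that are not clean is at most $1/4$.

Choose an $h$ for which neither event occurs, and ask it as a Superset query. The answer YES eliminates at least $1/4$ of $\mathcal V$. A counterexample must be light, and eliminates at least a fraction $1-\eta$.

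In all cases, a round that does not identify the target multiplies $|\mathcal V|$ by at most $1-\eta$. After $O(ms^2)$ queries, each with $O(ms)$ states, the target has been identified or $\mathcal V$ is empty. The latter happens only if $s$ is too small. Running the strategy for $s=1,2,3,\dots$ completes the proof of Theorem 5. ∎
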